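# Universal Compression of Arbitrary Patterns over Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Patterns make universal compression over large alphabets possible by recording only which symbols of a sequence are equal. We characterize the redundancy of i.i.d. sources when the pattern also records an arbitrary collection of relations among the symbols. Let $L(n)$ be the logarithm of the number of profiles of length at most $n$ whose multiplicities are perfect squares. For every alphabet and every collection of relations, expected and worst-case redundancy both lie, up to small error terms, between $L(cn/\log n)$ and $L(Cn)$, where $c$ and $C$ are absolute constants. Consequently, worst-case redundancy at length $n$ is always bounded by expected redundancy at length $O(n\log n)$, and the logarithmic factor is optimal. We also determine when worst-case redundancy is sublinear, exhibit a natural pattern that can be compressed universally on average but not in the worst case, and show that with finitely many relations on an infinite alphabet the only growth exponents below 1 are $\frac13,\frac24,\frac35,\ldots$**

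## I. Introduction

A source with known distribution $P$ is best encoded by spending $\log\frac1{P(x)}$ nats on the outcome $x$. If we know only that $P$ lies in a class $\mathcal P$, a single distribution $Q$ must serve the whole class. The price is measured by the *expected* and the *worst-case redundancy*,

$$\overline R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\mathbb E_P\log\frac{P(X)}{Q(X)},\qquad \hat R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\sup_x\log\frac{P(x)}{Q(x)}.$$

These are also the minimax regrets of prediction under logarithmic loss, for random and for individual sequences.

For i.i.d. sequences over an infinite alphabet both quantities are infinite. One remedy [2, 3] is to describe separately the symbols that occur and the *pattern* they form, that is, which positions hold equal symbols. Patterns of length $n$ have worst-case redundancy $O(\sqrt n)$, because an i.i.d. source sees a pattern only through its *profile*, an integer partition of $n$ [3]. After further work [4, 5], expected redundancy was shown in [6] to be at least of order $n^{1/3}$ and at most of order $n^{1/3}\log^2n$.

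Acharya, Das, Jafarpour, Orlitsky and Suresh [1] then bounded worst-case redundancy by $O(n^{1/3}\log^4n)$. They needed a new argument, and they explained why with a class for which $\overline R$ is finite and $\hat R$ is infinite. In general, an expected bound says nothing about the worst case.

The pattern discards everything about the symbols except equality. Actual alphabets carry more structure: words share stems, addresses share prefixes, and numbers are ordered or adjacent. A description that retains such relations conveys more of the sequence, and its redundancy can be very different. For *shapes*, which retain the order of the symbols, worst-case redundancy is linear [7]. Patterns and shapes were each analyzed by methods particular to them. General entropy bounds on redundancy [8, 9] use different metrics for the expected and the worst case, and leave the entropy to be computed.

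Two questions arise. What determines the redundancy of a pattern that records arbitrary relations? And is the agreement between expected and worst-case redundancy found in [1] special to equality, or does it hold for all patterns? We answer both.

## II. Results

Logarithms are natural. A *structure* on a countable alphabet $\mathcal X$ is any collection of relations $E\subseteq\mathcal X^\rho$, of any finite arities $\rho$, that includes equality. Sequences $x^n$ and $y^n$ have the same *pattern* if

$$(x_{i_1},\ldots,x_{i_\rho})\in E\iff(y_{i_1},\ldots,y_{i_\rho})\in E$$

for every relation $E$ and all indices $i_1,\ldots,i_\rho$.

Equality alone gives ordinary patterns, a linear order gives shapes, and one unary relation per symbol gives the sequence itself. Taking the orbits of a permutation group as relations gives the sequence up to relabeling by that group. In general we assume no symmetry, and the collection of relations may be infinite.

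Let $\overline R(n)$ and $\hat R(n)$ be the redundancies of the class of distributions induced on length-$n$ patterns by all i.i.d. sources on $\mathcal X$. A *profile* is a pattern considered up to reordering of its positions. It consists of the multiplicities of the symbols that appear, together with the relations among those symbols. A profile is *square* if all its multiplicities are perfect squares. Define

$$N(t)=\#\{\text{profiles of length}\le t\},\qquad L(t)=\log\#\{\text{square profiles of length}\le t\},$$

where the empty profile is counted and infinite values are allowed.

Our main result reduces both redundancies to this count.

**Theorem 1.** *There is an absolute constant $C$ such that for every structure and every $n\ge30$,*

$$\Big(1-\frac1n\Big)L\Big(\frac n{16\log n}\Big)-\log(3n)\ \le\ \overline R(n)\ \le\ \hat R(n)\ \le\ L(Cn)+\log(Cn).$$

For ordinary patterns, square profiles are partitions into squares, so $L(n)=\Theta(n^{1/3})$. This simplest case already gives the theorem of [1] without its logarithmic factor.

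Theorem 1 also turns any bound on expected pattern redundancy into a worst-case bound.

**Theorem 2.** *There is an absolute constant $C$ such that for every structure and every $n\ge30$,*

$$\hat R(n)\le\Big(1+\frac1n\Big)\overline R\big(\lceil Cn\log n\rceil\big)+C\log n.$$

*The order $n\log n$ is optimal: for every large $n$, some structure has $\hat R(n)\ge n$ and $\overline R(\lfloor\frac14n\log n\rfloor)\le2\sqrt{n\log n}$.*

In particular, if either redundancy is $n^{\alpha+o(1)}$ with $\alpha>0$, then so is the other.

Counting all profiles, as in [3], can overestimate the growth rate. It nevertheless always decides correctly whether worst-case redundancy is sublinear.

**Theorem 3.** *For every structure, $\hat R(n)=o(n)$ if and only if $\log N(n)=o(n)$.*

Expected redundancy does not obey this criterion. A single binary relation separates the two notions.

**Theorem 4.** *Let $\mathcal X=\mathbb Z$, and let the pattern record equality and the relation $y=x+1$. Then*

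$$\hat R(n)=\Theta(n),\qquad\overline R(n)=\Theta\Big(\frac{n\log\log\log n}{\log\log n}\Big).$$

The upper bound in Theorem 1 loses no logarithmic factor, so it yields exact growth rates. The *hierarchy* $\mathcal X_{h,d}$ is the alphabet $\mathbb N^h\times\{1,\ldots,d\}$. Its pattern records the last coordinate of each symbol and, for each $i\le h$, which symbols agree in their first $i$ coordinates. Write $\log^{(i)}$ for the $i$-fold logarithm.

**Theorem 5.** *For $\mathcal X_{h,d}$ with fixed $h,d\ge1$, both $\overline R(n)$ and $\hat R(n)$ are*

$$\Theta\big(n^{d/(d+2)}\big)\ \text{ if }h=1,\qquad\Theta\Big(\frac n{(\log^{(h-1)}n)^{2/d}}\Big)\ \text{ if }h\ge2.$$

For example, recording which words share a stem ($h=2$, $d=1$) raises the redundancy from order $n^{1/3}$ to order $n/\log^2n$. Finitely many relations produce no exponents below 1 other than those in Theorem 5.

**Theorem 6.** *Let $\mathcal X$ be infinite and carry finitely many relations. Then either $\overline R(n)\ge n^{1-o(1)}$, or there is an integer $d\ge1$ such that both redundancies are $\Theta(n^{d/(d+2)})$.*

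Theorems 1–5 use only standard facts. Theorem 6 also uses a structure theorem of Laskowski and Terry [14] and a lemma of Scott [16]. We do not optimize constants or claim that the codes are computationally efficient.

Several ingredients come from earlier work. Poisson sampling is used as in [1, 6]. Quadratically spaced grids of probabilities appear in [4, 6], and coverings of profile distributions in [10]. Exact representation of a channel through a discrete intermediate variable, the idea behind Lemma 10, is familiar from distributed simulation [11]. The generating function in Section VI-A is standard in orbit counting [12], where related growth rates were classified by Braunfeld [13]. The main new tool is Theorem 9.

Section III collects preliminaries, and Section IV proves Theorem 1. Section V proves Theorems 2–4, and Section VI proves Theorems 5 and 6.

## III. Preliminaries

### A. Redundancy

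By Shtarkov's formula [17],

$$\hat R(\mathcal P)=\log\sum_x\sup_{P\in\mathcal P}P(x).$$

We have $\overline R\le\hat R$. For any prior on $\mathcal P$, the mutual information between the source and the outcome is at most $\overline R$. For any code, $\overline R$ is at most the largest expected code length over the class.

Neither redundancy increases when a function is applied to the outcome. Since a pattern determines the patterns of its prefixes, $\overline R(n)$ and $\hat R(n)$ are nondecreasing in $n$.

### B. Patterns and Profiles

A *labeling* assigns nonzero labels to a finite subset of $\mathcal X$, its *support*, and 0 to all other symbols. Two labelings are *isomorphic* if some bijection between their supports preserves the labels and preserves every relation in both directions.

A *histogram* $\mu$ is a labeling by positive integers, and its *length* is $\sum_x\mu(x)$. Two sequences have the same profile exactly when their histograms are isomorphic. We therefore identify profiles with isomorphism classes of histograms.

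The finitely many patterns with a given profile differ by permutations of positions, so every i.i.d. source gives them equal probabilities. An optimal $Q$ may be taken uniform on them. Hence patterns and profiles have the same redundancies, and we work with profiles from now on.

### C. Poisson Sampling

An *intensity* is a function $\Lambda:\mathcal X\to[0,\infty)$ with finite sum $|\Lambda|$. It generates a histogram with independent entries $\mu(x)\sim\mathrm{poi}(\Lambda(x))$, whose law we denote by $P_\Lambda$. Given that its length is $m$, this is the histogram of $m$ independent draws from $\Lambda/|\Lambda|$.

Write $\mathrm{poi}(\lambda,\mu)=e^{-\lambda}\lambda^\mu/\mu!$. Since $\mu\log\frac\mu\lambda-\mu+\lambda\ge(\sqrt\mu-\sqrt\lambda)^2$, the Stirling and Chernoff bounds give

$$\mathrm{poi}(\lambda,\mu)\le\frac{e^{-(\sqrt\mu-\sqrt\lambda)^2}}{\sqrt{2\pi\mu}}\quad(\mu\ge1),\qquad\Pr\big(|\sqrt\mu-\sqrt\lambda|\ge v\big)\le2e^{-v^2}.\tag1$$

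For a set $I$ of $g$ symbols and $m$ independent draws from $P$,

$$\Pr(\text{every symbol of }I\text{ appears})\le2\big(1-e^{-2mP(I)/g}\big)^g.\tag2$$

Indeed, a $\mathrm{poi}(2m)$ sample has at least $m$ elements with probability at least $\frac12$. It contains $I$ with probability $\prod_{x\in I}(1-e^{-2mP(x)})$, and $\log(1-e^{-v})$ is concave.

The next two lemmas supply our lower bounds on expected redundancy.

**Lemma 7.** *Let $\Lambda$ be a random intensity taking finitely many values, all with $|\Lambda|\le n/2$, and let $\Phi$ be the profile it generates. Then*

$$\overline R(n)\ge I(\Lambda;\Phi)-\log(n+2)-e^{-n/6}H(\Lambda).$$

*Proof:* Let $M$ be the minimum of $n+1$ and the length of $\Phi$. Then $I(\Lambda;\Phi)\le\log(n+2)+I(\Lambda;\Phi\mid M)$. Given $M=m\le n$, the conditional information is at most $\overline R(m)\le\overline R(n)$.

For each value of $\Lambda$, the event $F=\{M=n+1\}$ has probability at most $(e/4)^{n/2}\le e^{-n/6}$. If $p$ is the law of $\Lambda$, this event contributes at most

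$$\Pr(F)H(\Lambda\mid F)\le\mathbb E\Big[\mathbf 1_F\log\frac1{p(\Lambda)}\Big]\le e^{-n/6}H(\Lambda).\qquad∎$$

**Lemma 8.** *Let $S$ be a set of $k\ge1$ symbols, and let $q\ge1$ be an integer with $8kq^2\le n$. Give the symbols of $S$ independent intensities $U_x^2$, with $U_x$ uniform on $\{q+1,\ldots,2q\}$, and give all other symbols intensity 0. Let $\mu$ and $\Phi$ be the resulting histogram and profile. Then, for an absolute constant $C_1$,*

$$\overline R(n)\ge k(\log q-C_1)-H(\mu\mid\Phi)-\log(n+2).$$

*Proof:* By (1), the integer $U_x-\lfloor\sqrt{\mu(x)}\rfloor$ has bounded second moment and hence bounded entropy. Therefore $I(\Lambda;\mu)\ge k(\log q-O(1))$. Also $I(\Lambda;\Phi)\ge I(\Lambda;\mu)-H(\mu\mid\Phi)$. Apply Lemma 7, noting that $H(\Lambda)=k\log q\le n$. ∎

## IV. Proof of Theorem 1

### A. Overview

By (1), a Poisson count determines $\sqrt\lambda$ to within about one unit. Square profiles can therefore be recovered from a slightly longer sample, which gives the lower bound.

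For the upper bound one would like to round each $\sqrt\lambda$ to an integer. Rounding loses a constant factor in probability for each symbol, and the number of symbols can be far larger than the redundancy. In [1], quantization errors cancel when averaged over permutations of the symbols. A general structure may have no permutations to average over.

We instead write every Poisson distribution *exactly* as a mixture of fixed distributions, indexed by discrete labels. A typical label is about as cheap as a rounded square root. We round only the most expensive labels, and only until the labeling fits a budget of $O(n)$. Exceeding the budget is unlikely enough to pay for all the rounding.

### B. Details

Partition the positive integers into blocks $B_j=\{j^2,\ldots,j^2+2j\}$, $j\ge1$. Each label $c$ has a distribution $f_c$ and a *size* $\sigma(c)$. There are three kinds of label.

- The label 0 has size 0, and $f_0$ is the point mass at 0.
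- The *coarse* label $(j,*)$ has size $j$, and its distribution is uniform on $B_j$.
- The *fine* labels $(j,+,r)$ and $(j,-,r)$, for $0\le r\le2j$, have size $j(r+1)^2$. Their distributions are supported on $B_j$. For $\mu=j^2+u$ they are given by

$$f_{(j,+,r)}(\mu)\propto\binom ur\frac{j^{2u}}{\mu!},\qquad f_{(j,-,r)}(\mu)\propto\binom{2j-u}r\frac{j^{2u}}{\mu!}.$$

For a labeling $\chi$ with these labels, define its *cost* and a distribution on histograms by

$$\|\chi\|=\sum_x\sigma(\chi(x))^2,\qquad Q_\chi(\mu)=\prod_xf_{\chi(x)}(\mu(x)).$$

The following theorem makes no reference to the structure. We prove it in Section IV-C.

**Theorem 9.** *There is an absolute constant $K$ with the following property. For every intensity $\Lambda$ with $|\Lambda|=n\ge1$, there are weights $W(\chi)\ge0$ on the labelings of cost at most $Kn$, of total weight at most $\sqrt n+e^K$, such that every histogram $\mu$ of length $n$ satisfies*

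$$P_\Lambda(\mu)\le\sum_\chi W(\chi)Q_\chi(\mu).$$

**Upper bound.** Let $\varphi$ be a profile of length $n$, and let $P^n(\varphi)$ be its probability under $n$ independent draws from $P$. Then

$$P_{nP}(\varphi)=\mathrm{poi}(n,n)P^n(\varphi)\ge\frac{P^n(\varphi)}{e\sqrt n}.$$

Summing Theorem 9 over the histograms with profile $\varphi$ gives

$$\sup_PP^n(\varphi)\le e\sqrt n\,(\sqrt n+e^K)\sup_{\|\chi\|\le Kn}Q_\chi(\varphi).\tag3$$

A histogram drawn from $Q_\chi$ has the same support as $\chi$. Isomorphic labelings therefore induce the same distribution on profiles. So the sum over $\varphi$ of the last supremum in (3) is at most the number of isomorphism classes of labelings of cost at most $Kn$.

At most $v\big(1+2\sum_{r\ge0}(r+1)^{-2}\big)\le5v$ nonzero labels have size at most $v$. Number the nonzero labels $1,2,\ldots$ in order of size, so that $c$ receives a number at most $5\sigma(c)$. Replace each label by the square of its number. This maps the classes of cost at most $Kn$ injectively to square profiles of length at most $25Kn$. By Shtarkov's formula,

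$$\hat R(n)\le L(25Kn)+\log\big(e\sqrt n\,(\sqrt n+e^K)\big),$$

which proves the upper bound.

**Lower bound.** Represent a square profile by a histogram $\nu^2$, and sample with intensity $a\nu^2$. By (1), for each $x$ in the support,

$$\Pr\Big(\big|\sqrt{\mu(x)/a}-\nu(x)\big|\ge\tfrac12\Big)\le2e^{-a/4}.\tag4$$

Rounding every $\sqrt{\mu(x)/a}$ to the nearest integer and squaring is a well-defined operation on profiles. If none of the events in (4) occurs, it returns the original square profile.

Take $a=8\log n$ and $t=n/(16\log n)$. Choose the square profile uniformly from any finite set $\mathcal S$ of square profiles of length at most $t$. The total intensity is at most $n/2$, and decoding fails with probability at most $2t/n^2\le1/(2n)$. Fano's inequality and Lemma 7 give

$$\overline R(n)\ge\Big(1-\frac1{2n}-e^{-n/6}\Big)\log|\mathcal S|-\log(2n+4).$$

For $n\ge30$ we have $e^{-n/6}\le1/(2n)$ and $2n+4\le3n$. Taking the supremum over $\mathcal S$ proves the lower bound. ∎

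### C. Proof of Theorem 9

We first treat a single symbol of intensity $\lambda>0$. Put $D_j=|j-\sqrt\lambda|$ and $\kappa=4(e^4-1)$.

**Lemma 10.** *Given $\mu\sim\mathrm{poi}(\lambda)$, one can draw a label $c$, equal to 0 if $\mu=0$ and of the form $(j,\pm,r)$ if $\mu\in B_j$, such that:*

*(a) $\Pr(\mu,c)=w(c)f_c(\mu)$, where $w$ is the law of $c$;*

*(b) $\mathbb E[\sigma(c)^2\mid\mu]\le j^2e^{\kappa D_j}$ for every $\mu\in B_j$.*

*Proof:* Let $\mu=j^2+u\in B_j$ and $z=\lambda/j^2$, so that

$$\mathrm{poi}(\lambda,\mu)=e^{-\lambda}\lambda^{j^2}z^u\,\frac{j^{2u}}{\mu!}.$$

If $z\ge1$, draw $r\sim\mathrm{Bin}(u,1-1/z)$ and set $c=(j,+,r)$. Then

$$\Pr(\mu,c)=e^{-\lambda}\lambda^{j^2}(z-1)^r\cdot\binom ur\frac{j^{2u}}{\mu!}.$$

If $z<1$, draw $r\sim\mathrm{Bin}(2j-u,1-z)$ and set $c=(j,-,r)$. Then

$$\Pr(\mu,c)=e^{-\lambda}\lambda^{j^2}(1-z)^rz^{2j-r}\cdot\binom{2j-u}r\frac{j^{2u}}{\mu!}.$$

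In both cases the factor before the dot does not involve $u$. This proves (a).

Let $y=\min(\sqrt z,1/\sqrt z)$. Given $\mu$, the mean of $r$ is at most

$$2j(1-y^2)\le4j(1-y)=\frac{4jD_j}{\max(j,\sqrt\lambda)}\le4D_j.$$

Since $r$ is binomial, $\mathbb E[(r+1)^4\mid\mu]\le\mathbb E[e^{4r}\mid\mu]\le e^{\kappa D_j}$. This proves (b). ∎

For a threshold $T\ge1$, define weights $w_T$ as follows. Set $w_T(c)=w(c)$ if $c$ is 0 or a fine label of size at most $T$. Set $w_T(c)=0$ for larger fine labels. For coarse labels, set

$$w_T(j,*)=(2j+1)\max_{\mu\in B_j}\Pr\big(\mu,\ \sigma(c)\ge T\big).$$

Then every $\mu\in B_j$ satisfies

$$\Pr\big(\mu,\ \sigma(c)\ge T\big)\le w_T(j,*)f_{(j,*)}(\mu).\tag5$$

**Lemma 11.** *There is an absolute constant $C_0$ such that for all $\lambda>0$ and $T\ge1$, with $\beta=1/(8T^2)$,*

$$\sum_cw_T(c)e^{\beta\sigma(c)^2}\le e^{C_0\beta\lambda}.$$

*Proof:* Let $p_j=(2j+1)\max_{\mu\in B_j}\mathrm{poi}(\lambda,\mu)$. We first show that

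$$p_j\le9\min(1,\lambda)\,e^{-D_j^2/2}.\tag6$$

For $\mu\in B_j$ we have $D_j\le|\sqrt\mu-\sqrt\lambda|+1$, so $(\sqrt\mu-\sqrt\lambda)^2\ge D_j^2/2-1$. For $\lambda\ge1$, (6) now follows from (1). For $\lambda<1$, use $\mathrm{poi}(\lambda,\mu)\le e\lambda\,\mathrm{poi}(1,\mu)$ and $D_j\le j\le|\sqrt\mu-1|+1$, and apply (1) at intensity 1. In both cases the constant is at most $3e^2/\sqrt{2\pi}<9$.

Every fine label of nonzero weight has $\beta\sigma(c)^2\le\frac18$. By Lemma 10(b), the label 0 and the fine labels together contribute at most

$$1+2\beta\,\mathbb E\,\sigma(c)^2\le1+2\beta\sum_jp_jj^2e^{\kappa D_j}.$$

By Markov's inequality and Lemma 10(b), $w_T(j,*)\le8\beta p_jj^2e^{\kappa D_j}$. The whole sum is thus at most

$$1+10\beta\sum_jp_jj^2e^{\kappa D_j+\beta j^2}.$$

Using (6), $j^2\le2\lambda+2D_j^2$ and $\beta\le\frac18$, we bound this by

$$1+180\,\beta\min(1,\lambda)\,e^{2\beta\lambda}\sum_j(\lambda+D_j^2)\,e^{\kappa D_j-D_j^2/4}.$$

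Each half-open unit interval contains $D_j$ for at most two values of $j$, so the last sum is $O(\lambda+1)$. Also $\min(1,\lambda)(\lambda+1)\le2\lambda$. For an absolute constant $C'$, the total is therefore at most

$$1+C'\beta\lambda e^{2\beta\lambda}\le e^{(C'+2)\beta\lambda}.\qquad∎$$

We now combine the symbols. Let $K=C_0+1$. Draw the pairs $(\mu(x),c(x))$ independently over $x$, using Lemma 10 with $\lambda=\Lambda(x)$. Let $w_{T,x}$ be the corresponding weights. A symbol of intensity 0 has label 0 with weight 1. Put

$$W_T(\chi)=\prod_xw_{T,x}(\chi(x)).$$

Multiplying Lemma 11 over $x$ gives

$$\sum_\chi W_T(\chi)e^{\beta\|\chi\|}\le e^{C_0\beta n},\qquad\beta=\frac1{8T^2}.\tag7$$

To *coarsen* a label $(j,\pm,r)$ is to replace it by $(j,*)$. This does not increase its size. When $\mu$ has length $n$, we produce a labeling $\chi$ and a threshold $T$ from $c$ as follows.

1. Coarsen every fine label of size greater than $\sqrt n$. If the cost is now at most $Kn$, stop and set $T=\sqrt n$.
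2. Otherwise, coarsen the remaining fine labels one at a time, largest first, breaking ties by a fixed order on $\mathcal X$. Stop as soon as the cost is at most $Kn$. Let $T$ be the original size of the last label coarsened.

Step 2 terminates, because the fully coarsened labeling has cost $\sum_x\lfloor\sqrt{\mu(x)}\rfloor^2\le n$. It ends with an integer $T\le\sqrt n$. Its last move lowers the cost by at most $T^2\le n$, so it also ends with

$$\|\chi\|>Kn-n=C_0n.$$

Suppose that the histogram is $\mu$ and that the output, from either step, is $(\chi,T)$. Then each symbol $x$ satisfies one of two conditions:

- $\chi(x)$ is 0 or a fine label of size at most $T$, and $c(x)=\chi(x)$; or
- $\chi(x)=(j,*)$, $\mu(x)\in B_j$, and $\sigma(c(x))\ge T$.

For fixed $\mu$, $\chi$ and $T$, these are conditions on separate symbols. By independence, Lemma 10(a) and (5),

$$\Pr\big(\text{histogram }\mu,\ \text{output }(\chi,T)\big)\le W_T(\chi)Q_\chi(\mu).$$

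Summing over the possible outputs gives the inequality of Theorem 9, with

$$W(\chi)=W_{\sqrt n}(\chi)+\mathbf 1\{\|\chi\|>C_0n\}\sum_{T=1}^{\lfloor\sqrt n\rfloor}W_T(\chi)\qquad\text{for }\|\chi\|\le Kn.$$

By (7), the first term has total weight at most $e^{C_0/8}$. Each of the other $\lfloor\sqrt n\rfloor$ terms has total weight at most $e^{-\beta C_0n}e^{C_0\beta n}=1$. This proves Theorem 9. ∎

## V. Expected and Worst-Case Redundancy

### A. Proof of Theorem 2

Let $C$ be the constant of Theorem 1. For a large absolute constant $C'$, the length $m=\lceil C'n\log n\rceil$ satisfies $m>n$ and $m/(16\log m)\ge Cn$. Apply the upper bound of Theorem 1 at $n$ and the lower bound at $m$:

$$\hat R(n)\le\frac m{m-1}\big(\overline R(m)+\log(3m)\big)+\log(Cn).$$

This proves the first statement.

For optimality, let the alphabet consist of $b=\lceil e^{2n}\rceil$ disjoint sets of $n$ symbols each. Give each set its own $n$-ary relation, which holds exactly for the tuples that list all its symbols. A pattern thus reveals the identity of a set only when the whole set appears.

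Under the uniform distribution on one set, $n$ draws cover it with probability $n!/n^n\ge e^{-n}$. The resulting profiles are distinct for distinct sets. Hence $\hat R(n)\ge\log b-n\ge n$.

Now let $m=\lfloor\frac14n\log n\rfloor$. By (2), $m$ draws from any $P$ cover a given one of the sets, $I$, with probability at most

$$P(I)\,(\log n)\,(1-n^{-1/2})^{n-1}.$$

For large $n$, the probability that some set is covered is therefore at most $n^{-2}$.

Encode the profile starting with one bit that says whether some set is covered. If none is, the profile is an integer partition of $m$ and takes at most $3\sqrt m$ nats. Otherwise, give the number of covered sets, their identities, and the list of all multiplicities, with those of the covered sets first. This takes at most $\log m+\frac mn\log b+m\log2\le5m$ nats. Thus, for large $n$,

$$\overline R(m)\le\log2+3\sqrt m+\frac{5m}{n^2}\le2\sqrt{n\log n}.\qquad∎$$

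### B. Proof of Theorem 3

Shtarkov's formula gives $\hat R(n)\le\log N(n)$, which proves one direction. For the other, we show that for every $\varepsilon>0$ there is an integer $A$ such that, for every positive integer $t$,

$$\log N(t)\ge\varepsilon t\quad\Longrightarrow\quad\hat R(At)\ge\frac{\varepsilon t}2-\log(At+1).\tag8$$

Choose an integer $M$ with $\log(eM)/M\le\varepsilon/4$. In each profile of length at most $t$, replace every multiplicity by its minimum with $M$. If $s$ symbols then have multiplicity $M$, we have $s\le t/M$. So at most

$$\binom ts\le(eM)^{t/M}\le e^{\varepsilon t/4}$$

profiles give the same result. Squaring the capped multiplicities yields at least $e^{3\varepsilon t/4}$ square profiles, each with at most $t$ symbols and length at most $Mt$.

Choose an integer $a$ with $1-2e^{-a/4}\ge e^{-\varepsilon/4}$. Sample each of these square profiles with intensity $a\nu^2$. With probability at least $e^{-\varepsilon t/4}$, none of the events in (4) occurs. The sample then decodes correctly and has length at most $\frac94aMt\le At$, where $A=3aM$.

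The sets of profiles that decode to different square profiles are disjoint. Moreover, $P_\Lambda(\varphi)\le\sup_PP^m(\varphi)$ for every profile $\varphi$ of length $m$. Hence

$$\sum_{m=0}^{At}e^{\hat R(m)}\ge e^{\varepsilon t/2}.$$

Since $\hat R$ is nondecreasing, (8) follows. ∎

### C. Proof of Theorem 4

A *run* is a maximal interval of integers that all appear, recorded as its list of multiplicities. A profile is a multiset of runs. Hence $2^{n-1}\le N(n)\le3^n$. The bound $\hat R(n)\le\log N(n)$, together with (8) and monotonicity, gives $\hat R(n)=\Theta(n)$.

**Upper bound on $\overline R$.** Let $v=\lfloor\frac12\log_2n\rfloor$ and $g=\lfloor\sqrt v/2\rfloor$. Call a run *light* if its multiplicities sum to at most $v$, and *heavy* otherwise. There are fewer than $2^v\le\sqrt n$ kinds of light run, so their counts take at most $\sqrt n\log(n+1)$ nats.

Let $Y$ be the number of distinct symbols in heavy runs. Describe $Y$, the list of their multiplicities, and the boundaries between runs. This takes at most

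$$\log(n+1)+\log\binom nY+Y\log2\le\log(n+1)+Y\log\frac{2en}Y\tag9$$

nats. It remains to bound $\mathbb EY$.

There are at most $n/v$ heavy runs. Those with fewer than $2g$ symbols therefore contain at most $n/\sqrt v$ symbols in total. Every symbol of a longer run is an endpoint of an interval of $g$ integers that all appear.

For an interval $I$ of $g$ integers, put $a_I=2nP(I)/g$, so that $\sum_Ia_I=2n$. For large $g$ and all $a\ge0$,

$$(1-e^{-a})^g\le\frac{2a}{\log g}.$$

This is trivial when $a\ge\frac12\log g$, and otherwise the left side is at most $a(1-g^{-1/2})^{g-1}$. Together with (2), it gives

$$\mathbb EY\le\frac n{\sqrt v}+\frac{16n}{\log g}=O\Big(\frac n{\log\log n}\Big)$$

for every $P$. The right side of (9) is concave and increasing in $Y$ on $[0,n]$, so Jensen's inequality gives the upper bound.

**Lower bound on $\overline R$.** Apply Lemma 8 with $q=\lceil\sqrt{\log\log n}\,\rceil$, $k=\lfloor n/(8q^2)\rfloor$ and $S=\{1,\ldots,k\}$. Each symbol is absent with probability at most $e^{-q^2}\le1/\log n$. The expected number of runs is therefore at most $1+k/\log n$.

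The profile and the starting points of its runs determine $\mu$, so

$$H(\mu\mid\Phi)\le\Big(1+\frac k{\log n}\Big)\log k\le k+\log k.$$

Thus $\overline R(n)\ge k(\log q-O(1))-O(\log n)$, which has the stated order. ∎

## VI. Growth Rates

In this section, constants may depend on the structure.

### A. Proof of Theorem 5

**Upper bound.** Let $Z_h(\beta)=\sum_\varphi e^{-\beta\,\mathrm{length}(\varphi)}$, where the sum is over the square profiles of $\mathcal X_{h,d}$. Then

$$L(n)\le\beta n+\log Z_h(\beta).\tag{10}$$

For $h=0$ the alphabet consists of $d$ named symbols, and $Z_0(\beta)=(\sum_{j\ge0}e^{-\beta j^2})^d$. Hence $Z_0(\beta)-1=O(\beta^{-d/2})$ uniformly over $\beta>0$.

A square profile of $\mathcal X_{h,d}$ is a finite multiset of nonempty square profiles of $\mathcal X_{h-1,d}$. Therefore

$$\log Z_h(\beta)=\sum_{i\ge1}\frac{Z_{h-1}(i\beta)-1}i.$$

For $h=1$ this gives $\log Z_1(\beta)=O(\beta^{-d/2})$. Taking $\beta=n^{-2/(d+2)}$ in (10) yields $L(n)=O(n^{d/(d+2)})$.

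For $h\ge2$ and $\beta\le1$, we have $Z_{h-1}(i\beta)-1\le e^{-(i-1)\beta}Z_{h-1}(\beta)$, and so $\log Z_h(\beta)\le2Z_{h-1}(\beta)/\beta$. By induction,

$$\log Z_h(\beta)\le\exp^{(h-1)}(A\beta^{-d/2})$$

for a constant $A$, where $\exp^{(i)}$ is the $i$-fold exponential. Choose $\beta$ so that $A\beta^{-d/2}=\log^{(h-1)}\sqrt n$. Then (10) gives

$$L(n)\le\sqrt n+O\Big(\frac n{(\log^{(h-1)}n)^{2/d}}\Big).$$

In both cases Theorem 1 transfers the bound to $\hat R(n)$.

**Lower bound.** Write $[b]=\{1,\ldots,b\}$. Let $S=[b_1]\times\cdots\times[b_h]\times[d]$, with $b_{i+1}\ge\log b_i$ for $i<h$, and let $k=|S|$.

View $S$ as the set of leaves of a tree. An isomorphism between subsets of $S$ induces a partial injection on the children of each node. Completing these injections level by level extends it to an automorphism of $S$. Hence, in Lemma 8,

$$H(\mu\mid\Phi)\le\log|\mathrm{Aut}(S)|=\sum_{i=1}^hb_1\cdots b_{i-1}\log b_i!\le\frac kd\,(h-1+\log b_h).$$

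Take $q=\lceil A'b_h^{1/d}\rceil$ for a large constant $A'$. Lemma 8 then gives $\overline R(n)\ge k-\log(n+2)$ whenever $8kq^2\le n$.

For $h=1$, this constraint allows $k$ of order $n^{d/(d+2)}$. For $h\ge2$, take $b_2=\lceil\log n\rceil$ and $b_{i+1}=\lceil\log b_i\rceil$ for $i\ge2$, and let $b_1$ be as large as the constraint allows. Then $k$ has order $n/(\log^{(h-1)}n)^{2/d}$. ∎

### B. Proof of Theorem 6

A structure is *cellular* if, apart from a finite set $F$, its symbols can be partitioned into finitely many *families* of the following kind. A family of *width* $d$ is an array of distinct symbols with rows indexed by $\mathbb N$ and $d$ columns. Every permutation of its rows, fixing all other symbols, must preserve the relations.

Let $\ell_k$ be the number of patterns of sequences of $k$ distinct symbols. We use the following result. It is Theorem 1.3 of [14] together with the structural description of that theorem's first two cases, given in Sections 2–5 there. See [15] for cellular structures and their role in this dichotomy.

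**Theorem 12** (Laskowski and Terry). *A countably infinite structure with finitely many relations is either cellular or satisfies $\ell_k\ge k^{(1-o(1))k}$.*

**The noncellular case.** At least $\ell_kq^k/k!$ profiles have $k$ symbols and multiplicities in $\{1,4,\ldots,q^2\}$. Fix $\varepsilon>0$ and take $q=\lceil k^\varepsilon\rceil$. By Theorem 12, $L(kq^2)\ge k$ for all large $k$. Hence $L(n)\ge n^{1-o(1)}$, and Theorem 1 gives $\overline R(n)\ge n^{1-o(1)}$.

**The cellular case: upper bound.** Whenever the columns of a family can be divided into two nonempty sets that are themselves families, divide them. The total number of columns is fixed, so this process ends. Let $d$ be the largest remaining width, and call one family of that width the *main* family.

A profile is determined by the multiplicities on $F$ and by the multiset of nonzero multiplicity rows in each family. The count for $h=1$ in Section VI-A therefore gives $L(n)=O(n^{d/(d+2)})$. Theorem 1 gives the same bound on $\hat R(n)$.

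**The cellular case: lower bound.** Let $\rho$ be the largest arity, and let $m\ge2\rho+5$. Let $S$ consist of $F$, the first $m$ rows of the main family, and the first $\rho$ rows of every other family. Then $k=|S|=dm+O(1)$. We claim that

$$\log|\mathrm{Aut}(S)|\le m\log m+O(m).\tag{11}$$

Let $\Gamma\le\mathrm{Sym}(m)^d$ consist of the automorphisms of $S$ that preserve each column of the main family and fix all other symbols. By the orbit-stabilizer theorem, its index in $\mathrm{Aut}(S)$ is at most $d^kk^{O(1)}$.

The group $\Gamma_0=\Gamma\cap\mathrm{Alt}(m)^d$ has index at most $2^d$ in $\Gamma$ and contains the diagonal copy of $\mathrm{Alt}(m)$. Scott's lemma [16] concerns subgroups of a power of a finite nonabelian simple group that project onto every factor. It says that such a subgroup is a direct product over the parts of a partition of the coordinates, where within each part the coordinates determine one another through automorphisms. For $\Gamma_0$ these automorphisms are trivial, because $\Gamma_0$ contains the diagonal.

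Suppose that the partition has a proper part $J$. Then every even permutation of the first $m$ rows, applied only to the columns in $J$, preserves the relations on $S$.

It follows that every permutation $\pi$ of $\mathbb N$, applied only to those columns, preserves the relations on $\mathcal X$. To see this, take a tuple of at most $\rho$ symbols. The tuple and its image under $\pi$ meet at most $2\rho$ rows of the main family and at most $\rho$ rows of each other family. Permuting whole rows moves both tuples into $S$. There, an even permutation of $[m]$ acting on the columns in $J$ carries one to the other, so they satisfy the same relations.

The columns in $J$ thus form a family. Composing with permutations of whole rows shows that the remaining columns form one too. This contradicts the fact that no family can be divided. Hence the partition has one part, $|\Gamma_0|=m!/2$, and (11) follows.

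Finally, apply Lemma 8 to $S$ with $q=\lceil A'm^{1/d}\rceil$. If all symbols of $S$ appear, at most $|\mathrm{Aut}(S)|$ histograms on $S$ have the observed profile. In any case at most $k!$ do. Some symbol is absent with probability at most $ke^{-q^2}$, so

$$H(\mu\mid\Phi)\le\log|\mathrm{Aut}(S)|+ke^{-q^2}\log k!\le m\log m+O(m).$$

Since $k\log q\ge m\log m+dm\log A'$, a large constant $A'$ gives $\overline R(n)\ge m-\log(n+2)$ whenever $8kq^2\le n$. This allows $m$ of order $n^{d/(d+2)}$ and completes the proof. ∎
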